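# Discretely observed reversible diffusions on the torus: the critical dimension for optimality of symmetrized empirical estimators

Claude

*Autonomous unpublished manuscript*

A stationary reversible diffusion on the $d$-dimensional torus, with smooth elliptic but otherwise unrestricted coefficients, is observed at a fixed time step. The expectation of a bounded function of two successive observations is to be estimated. We show that the symmetrized empirical estimator is efficient for all such functions if and only if $d\ge3$. For $d\le2$ even the sample mean of a bounded non-constant function is inefficient, at every diffusion. In each dimension we find the information bound for contiguous alternatives at Hellinger distance $O(n^{-1/2})$, and an estimator attaining it. The proof identifies the local parameter space. It is given by perturbations of the generator of order two for $d=1$, of order four for $d=2$, and by all reversible perturbations for $d\ge3$.

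Keywords: Dirichlet forms; efficient estimation; homogenization; low-frequency observations; local parameter space

## 1. Introduction

Let $X_0,\dots,X_n$ come from a stationary Markov chain, and let $q$ be the law of $(X_0,X_1)$. Natural estimators of an expectation $qf$ are

$$E_nf=\frac1n\sum_{i=1}^nf(X_{i-1},X_i)\qquad\text{and}\qquad E_nf_s,\quad f_s(x,y)=\tfrac12\{f(x,y)+f(y,x)\}.$$

Greenwood and Wefelmeyer (1999) prove that the *symmetrized empirical estimator* $E_nf_s$ is efficient if the chain is known only to be reversible. Their motivating example is a diffusion with unknown coefficients, seen at equidistant times. But a diffusion is described by finitely many functions of one argument, and a reversible chain by a function of two. Their theorem therefore leaves open whether $E_nf_s$ can be improved in this example. Does continuity of the paths carry information about $qf$?

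We answer this for bounded $f$ and smooth elliptic reversible diffusions on the $d$-dimensional torus. If the coefficients vary freely, then at every such diffusion the following holds.

* For $d\ge3$, the estimator $E_nf_s$ is efficient for every $f$.
* For $d\le2$, its relative efficiency has infimum zero over $f$. The sample mean of every bounded non-constant function of one argument is inefficient.

We also determine the information bound and construct an efficient estimator. If the invariant density and the diffusion matrix obey known two-sided bounds, every dimension $d\ge3$ behaves like dimension two.

The reason is geometric. For $d\ge3$, thin fibres of fast diffusion imitate jumps, and jumps generate all reversible perturbations. In the plane the fibres would cross. We show that this confines the first-order perturbations of the generator to differential operators, however degenerate the alternatives are. Their order is four, not two, because fine layers produce fourth-order terms.

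For continuous observation of a scalar diffusion the empirical distribution function is efficient (Kutoyants 1997); for information bounds in higher dimensions see Nickl and Ray (2020). For a fixed time step, Gobet *et al.* (2004) obtain minimax rates and Wang (2019) proves local asymptotic normality, both for $d=1$. Nickl (2024) obtains consistency and rates in higher dimensions. Kessler *et al.* (2001) use parametric information on the invariant law. Scalar transition kernels are known to be special (Hansen *et al.* 1998; Aït-Sahalia 2002), so some inefficiency for $d=1$ is to be expected. To our knowledge, the dependence of efficiency on the dimension, the fourth-order bound and the inefficiency of all sample means are new.

Several ideas come from homogenization. Camar-Eddine and Seppecher (2002) show that diffusion forms are dense among Dirichlet forms for $d\ge3$, and Lemma 3 rests on a variant of their result. Briane and Casado-Díaz (2007) exclude non-local *limits* in the plane under a uniform lower bound on the conductivity. We need a statement about *derivatives*, with no such bound. Fourth-order corrections in periodic media are known as Burnett coefficients (Conca *et al.* 2006).

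Section 2 describes the model. In Section 3, Theorem 1, we calculate the local parameter space. In Section 4, Theorem 2 gives the bound and an efficient estimator, and Theorem 3 treats the empirical estimators. The lemmas are proved in Section 5.

## 2. Reversible chains and sampled diffusions

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$; smooth means $C^\infty$. A *diffusion* is a pair $\vartheta=(\rho,a)$ of a smooth positive probability density and a smooth field of symmetric positive definite matrices. Put $\pi(dx)=\rho(x)\,dx$ and

$$Lu=\rho^{-1}\operatorname{div}(\rho a\nabla u),\qquad \Gamma(u,v)=\nabla u\cdot a\nabla v,\qquad \mathcal E(u)=\pi\Gamma(u,u).$$

We observe the stationary process with generator $L$ at times $0,\dots,n$. Any other fixed step can be absorbed in $a$. The transition distribution is $Q=e^L$, and we write $q$ also for the smooth positive density of $\pi\otimes Q$.

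The *free model* consists of all diffusions. A *bounded model* consists of those with $\kappa^{-1}<\rho<\kappa$ and $\kappa^{-1}I<a<\kappa I$, for a given $\kappa$. Fix $\vartheta$ in the model.

For $f\in L_2(q)$ let $Qf(x)=\int Q(x,dy)f(x,y)$ and $Q^jf=Q^{j-1}Qf$. Define

$$G_f=\sum_{j\ge1}(Q^jf-qf),\qquad Af(x,y)=f(x,y)-qf+G_f(y)-G_f(x).$$

Then $QAf=0$, and $\sigma(f,g)=q(Af\,Ag)$ is the asymptotic covariance of $n^{1/2}E_nf$ and $n^{1/2}E_ng$. Write $\sigma^2(f)=\sigma(f,f)$. For symmetric $t$, summing the covariances gives

$$\sigma(t,f)=q(s_tf),\qquad s_t(x,y)=t(x,y)-qt+G_t(x)+G_t(y);\tag{2.1}$$

compare Lemma 2 of Greenwood and Wefelmeyer (1999).

Let $S$ denote the symmetric functions in $L_2(q)$, modulo constants. Since $G_t(y)-G_t(x)$ is antisymmetric, $q(t-qt)^2\le\sigma^2(t)\le Cq(t-qt)^2$ on $S$. Thus $(S,\sigma)$ is a Hilbert space. Its image under $A$ is the local parameter space of all reversible chains.

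Throughout, $\epsilon=n^{-1/2}$. Let $P_n$ and $P_n'$ be the laws of the observations under $\vartheta$ and $\vartheta_n$. A sequence $\vartheta_n$ in the model is *local* if $\|q_n^{1/2}-q^{1/2}\|_2=O(\epsilon)$ and $P_n'$ is contiguous to $P_n$. It has *derivative* $t\in S$ if

$$\epsilon^{-1}(q_nf-qf)\to\sigma(t,f)\quad\text{for all bounded }f.\tag{2.2}$$

By weak compactness of $\epsilon^{-1}(q_n^{1/2}-q^{1/2})$ and the Riesz theorem, every subsequence of a local sequence has a further subsequence with a derivative. The *local parameter space* $S_*$ is the closed span of all these derivatives. An estimator $\hat\tau_n$ is *regular* for $qf$ if $n^{1/2}(\hat\tau_n-q_nf)$ has the same limit law under $P_n'$ for all local sequences.

It is convenient to work on $L_2(dx)$, with

$$H=-\rho^{1/2}L\rho^{-1/2}=-\operatorname{div}(a\nabla)+V,\qquad T=e^{-H}.$$

We identify integral operators with their kernels, so $T(x,y)=q(x,y)\{\rho(x)\rho(y)\}^{-1/2}$. Conversely, any smooth elliptic operator $-\operatorname{div}(a\nabla)+V$ determines the diffusion $(\psi^2,a)$, where $\psi$ is its normalized ground state.

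**Lemma 1.** *(a) If a local sequence has derivative $t$, and $g\in L_2(q)$ has mean zero, then $n^{1/2}E_ng\Rightarrow\mathcal N(\sigma(t,g),\sigma^2(g))$ under $P_n'$.*

*(b) Let $H_n=-\operatorname{div}(a_n\nabla)+V_n$ be smooth and elliptic. Suppose that $e^{-H_n}$ has kernel $(1+\epsilon t_n)T$, with $t_n^2$ uniformly integrable and $t_n\to t$ weakly. Then the associated diffusions form a local sequence with derivative $t$, and*

$$\log(dP_n'/dP_n)=\Lambda_n(t_n)+o_{P_n}(1),\qquad\Lambda_n(t)=n^{1/2}E_nAt-\tfrac12\sigma^2(t).$$

Let $u_0=1,u_1,\dots$ be an orthonormal eigenbasis of $-L$ in $L_2(\pi)$, with increasing eigenvalues $\lambda_k$, and put $e_k=\rho^{1/2}u_k$. The span $\mathcal V$ of the $u_k$ is dense in every $C^l$. For an operator $D$ define

$$\mathcal ID=\int_0^1e^{-sH}De^{-(1-s)H}\,ds,\qquad t_D(x,y)=\frac{\mathcal ID(x,y)}{T(x,y)}.$$

In the basis $e_k$,

$$(\mathcal ID)_{jk}=m_{jk}D_{jk},\qquad m_{jk}=\int_0^1e^{-s\lambda_j-(1-s)\lambda_k}ds,\qquad m_{jk}^{-1}\le C_k(1+\lambda_j).\tag{2.3}$$

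Write $\mathcal H^s$ for the $L_2$ Sobolev spaces. For $p=2,4$ let $\mathcal D_p$ be the space of real, formally symmetric operators $\sum_{|\alpha|\le p}c_\alpha\partial^\alpha$ with $c_\alpha\in\mathcal H^{-2}$, normed by the coefficients.

**Lemma 2.** *Operators with smooth coefficients are dense in $\mathcal D_p$. The map $\mathcal I$ is an isomorphism of $\mathcal D_p$ onto a closed space of Hilbert–Schmidt operators. For some $l=l(d)$, it is a locally Lipschitz function of $(a,V)\in C^l$ in operator norm.*

Hence $S_p=\{t_D:D\in\mathcal D_p\}$ is closed in $S$. By Duhamel's formula, $\mathcal I$ is the derivative of $D\mapsto e^{-H+D}$. So for small smooth $D\in\mathcal D_2$, locally uniformly in $H$,

$$e^{-H+D}=T+\mathcal ID+O(\|D\|_{C^l}^2)\quad\text{in Hilbert–Schmidt norm}.\tag{2.4}$$

## 3. The local parameter space

We first produce derivatives. By (2.4), $H_n=H-\epsilon D$ satisfies Lemma 1(b) with $t_n\to t_D$ in $L_2$, for every smooth $D\in\mathcal D_2$. In higher dimensions there are more.

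**Lemma 3.** *Let $d\ge3$, and let $K$ be a smooth symmetric non-negative kernel. The free model contains a sequence as in Lemma 1(b) with $t_n\to t_K$ in $L_2$.*

Choose $\tau_i\in\mathbb Z^d$ such that the $(\tau_i\cdot\xi)^4$ are a basis of the quartic forms. Let $\mathcal C$ be the convex cone of smooth $D\in\mathcal D_4$ with principal symbol $\sum_ic_i(x)(\tau_i\cdot\xi)^4$, where all $c_i>0$.

**Lemma 4.** *Let $d\ge2$ and $D\in\mathcal C$. The free model, and each bounded model containing $\vartheta$, contains sequences as in Lemma 1(b), indexed by $j=1,2,\dots$, with $t_n=t_D+r_{nj}$. Here $r_{nj}\to0$ weakly, $\sigma(r_{ni},r_{nj})\to0$ for $i\ne j$, and $\limsup_n\sigma^2(r_{nj})\le C$ with $C$ independent of $j$.*

Next we show that there are no other derivatives. Fix a local sequence, or a subsequence of one, with derivative $t$. A prime marks objects belonging to $\vartheta_n$. For $u\in\mathcal V$ put

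$$u'=(1-L')^{-1}(1-L)u.$$

By the maximum principle, $u'$ and $L'u'=Lu+u'-u$ are bounded uniformly in $n$. By (2.3) we may define

$$\dot Lu_k=\sum_jm_{jk}^{-1}\,q(At\cdot u_j\otimes u_k)\,u_j\in\mathcal H^{-2}.$$

**Lemma 5.** *We have $\pi'(u_k'-u_k)^2=O(\epsilon^2)$ and, for smooth $\phi$,*

$$\epsilon^{-1}\pi'\{(\phi-L\phi)(u_k'-u_k)\}\to\pi(\phi\,\dot Lu_k).$$

Take $N$ so large that $U=(u_1,\dots,u_N)$ embeds $\mathbb T$ in $\mathbb R^N$ and the vectors $\partial^\alpha U(x)$, $1\le|\alpha|\le4$, are linearly independent at every $x$. This is possible by density of $\mathcal V$. Set

$$w=\operatorname{dist}(U',U(\mathbb T)),\qquad\gamma=\sum_{k=1}^N\Gamma'(u_k',u_k').$$

The next lemma is where the topology of the state space enters.

**Lemma 6.** *Suppose that $d\le2$ or that the model is bounded. Then $\pi'(\gamma1_{w>\delta})=O(\epsilon^2)$ for every $\delta>0$.*

Call a smooth field $\nu:\mathbb T\to\mathbb R^N$ *$p$-flat* if $\nu\cdot\partial^\alpha U=0$ for $1\le|\alpha|\le p$. Put

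$$\Psi(\nu)=\pi'\{(\nu-L\nu)\cdot(U'-U)\}.$$

**Lemma 7.** *Under the assumption of Lemma 6, $\Psi(\nu)=o(\epsilon)$ for every 4-flat $\nu$. If $d=1$, this holds for every 3-flat $\nu$.*

**Theorem 1.** *At every diffusion in the model, the local parameter space $S_*$ is as follows.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| free model | $S_2$ | $S_4$ | $S$ |
| bounded model | $S_2$ | $S_4$ | $S_4$ |

**Proof.** In each case we have found a convex cone of derivatives, and its span is dense in the stated space. For $S_2$ this is Lemma 2. For $S_4$, note also that every smooth $D\in\mathcal D_4$ is a difference of two elements of $\mathcal C$. For $S$, the non-negative smooth symmetric kernels span all smooth symmetric kernels, and $\mathcal IK=m_{jk}K$ for $K=e_j\otimes e_k+e_k\otimes e_j$.

Conversely, let $t$ be a derivative, with $qt=0$, and suppose that $d\le2$ or that the model is bounded. A 4-flat field stays 4-flat when multiplied by a smooth function. Hence Lemmas 5 and 7 give $\nu\cdot\dot LU=0$, as a distribution, for every 4-flat $\nu$.

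Choose smooth fields $\nu^\alpha$ with $\nu^\alpha\cdot\partial^\beta U=\delta_{\alpha\beta}$ for $1\le|\alpha|,|\beta|\le4$, and put $c_\alpha=\nu^\alpha\cdot\dot LU\in\mathcal H^{-2}$. Given $k\ge1$, enlarge $N$ so that $N\ge k$, padding the $\nu^\alpha$ with zeros. The $k$th unit vector minus $\sum_\alpha(\partial^\alpha u_k)\nu^\alpha$ is 4-flat. Therefore

$$\dot Lu_k=\sum_{1\le|\alpha|\le4}c_\alpha\partial^\alpha u_k .$$

This also holds for $k=0$. If $d=1$, the field $\nu^4$ is 3-flat, so $c_4=0$.

With $G=G_t$ we have

$$q(At\cdot u_j\otimes u_k)=q(t\cdot u_j\otimes u_k)+m_{jk}(\lambda_k-\lambda_j)\,\pi(Gu_ju_k).$$

Hence the kernel $tT$ has matrix $m_{jk}D_{jk}$, where

$$D=\rho^{1/2}(\dot L+GL-LG)\rho^{-1/2}.$$

Since $G\in L_2$, the commutator is a first-order operator with coefficients in $\mathcal H^{-2}$. The matrix of $D$ is symmetric, so $D\in\mathcal D_4$ and $t=t_D$. A real symmetric operator cannot have odd order, so $D\in\mathcal D_2$ if $d=1$. □

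## 4. Efficient estimators

Let $f$ be bounded. Let $g$ be the $\sigma$-orthogonal projection of $f_s$ onto $S_*$, normalized by $qg=0$. By (2.2), $Ag$ is the canonical gradient of $qf$.

When $S_*=S_p$ we use a one-step estimator with sample splitting, in the manner of Bickel (1982).

**Lemma 8.** *For each $l$ there is an estimator $\hat\vartheta$ based on $X_0,\dots,X_m$, with values in the free model, such that $\|\hat\vartheta-\vartheta\|_{C^l}=O_P(m^{-2/5})$ at every $\vartheta$.*

Take $m=\lfloor n/\log n\rfloor$ and $l=l(d)+2$. Hats denote quantities calculated at $\hat\vartheta$. In particular, $\hat g$ is the projection of $f_s$ onto the space $S_p$ at $\hat\vartheta$, with $\hat q\hat g=0$. Put

$$\hat\tau_n=\hat qf+\frac1{n-m-1}\sum_{i=m+2}^n\hat g(X_{i-1},X_i).\tag{4.1}$$

**Theorem 2.** *Let $f$ be bounded. The following holds at every diffusion of the free model or of a bounded model.*

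*(a) The limit law of a regular estimator of $qf$ is a convolution of $\mathcal N(0,\sigma^2(g))$ with another law.*

*(b) Let $\ell$ be a bounded continuous non-decreasing function on $[0,\infty)$. Every estimator $\tilde\tau_n$ satisfies*

$$\sup_F\ \liminf_n\ \max_{(\vartheta_n)\in F}\ \mathrm E_{\vartheta_n}\ell(n^{1/2}|\tilde\tau_n-q_nf|)\ \ge\ \mathrm E\,\ell(|\mathcal N(0,\sigma^2(g))|),$$

*where $F$ runs through the finite families of local sequences.*

*(c) The estimator $E_nf_s$ if $S_*=S$, and the estimator (4.1) otherwise, is regular with limit $\mathcal N(0,\sigma^2(g))$.*

We call an estimator with the property in (c) *efficient*.

**Proof.** (a), (b). For $t\in S$ let $P_{nt}$ be laws with $\log(dP_{nt}/dP_n)=\Lambda_n(t)+o_{P_n}(1)$. They exist in the full Markov chain model (Greenwood and Wefelmeyer 1999, Section 2). Let $t$ belong to the convex cone used in the proof of Theorem 1. We claim that, for large $n$, $P_{nt}$ is approximated in total variation, to any given accuracy, by a finite average of laws of local sequences with derivative $t$.

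If $t_n\to t$ in $L_2$, a single sequence suffices. In the case of Lemma 4 we average over oscillating alternatives, as do Bickel and Ritov (1988). The $j$th likelihood ratio is $e^{\Lambda_n(t)}e^{\Lambda_n(r_{nj})}+o_{P_n}(1)$. By the martingale central limit theorem, along subsequences the factors converge to independent lognormal variables with mean 1. Those belonging to the $r_{nj}$ have variance at most $e^C$. The likelihood ratios are uniformly integrable by contiguity. So the average of $J$ of the laws has limiting distance at most $(e^C/J)^{1/2}$ from $P_{nt}$, which proves the claim.

Along each of these sequences, $n^{1/2}(q_nf-qf)\to\sigma(t,g)$. Regularity and upper bounds on the risk therefore carry over to the family $P_{nt}$, with parameter $qf+\epsilon\sigma(t,g)$. Consider any locally asymptotically normal family indexed by a convex cone whose closed span contains the gradient. For such a family the convolution and local asymptotic minimax theorems hold, with variance equal to the squared norm of the gradient (van der Vaart 1998, Theorems 25.20 and 25.21, whose proofs use only the likelihood expansion). This gives (a) and (b).

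(c) By Lemma 1(a), contiguity and a subsequence argument, it suffices to show that the estimator equals $qf+E_ng+o_{P_n}(\epsilon)$. For $S_*=S$ this is immediate.

Consider (4.1). On a fixed closed complement of the identity operator in $\mathcal D_p$, the map $D\mapsto At_D$ is bounded below and norm continuous in $\vartheta$, by Lemma 2. Hence $\hat g\to g$ in $L_2$, in probability.

Apply (2.4) at $\hat\vartheta$ with $D=\hat H-H$, and let $\hat t$ be the corresponding $t_D$. We expand the ground state as in (5.2) below and use that $\rho-\hat\rho=O_P(n^{-1/3})$ uniformly. This gives $q/\hat q=1+\hat s_{\hat t}+O_P(n^{-2/3})$ in $L_2$. Since $\hat t$ lies in the space $S_2$ at $\hat\vartheta$, it is orthogonal to $f_s-\hat g$. By (2.1),

$$qf-\hat qf-q\hat g=(q-\hat q)(f_s-\hat g)=O_P(n^{-2/3}).$$

Given $X_0,\dots,X_m$, the law of $X_{m+1}$ has a bounded $\pi$-density. So the average of $\hat g-q\hat g-g$ over $i\ge m+2$ has conditional second moment at most $Cn^{-1}\|\hat g-g\|_2^2$. Since $m=o(n)$, the expansion follows. □

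**Theorem 3.** *Let $\vartheta$ be any diffusion in the model.*

*(a) In the free model with $d\ge3$, the estimator $E_nf_s$ is efficient for every bounded $f$.*

*(b) Suppose that $d\le2$ or that the model is bounded. For every bounded $\phi$ which is not almost everywhere constant, the sample mean $n^{-1}\sum_{i=1}^n\phi(X_i)$ has strictly larger asymptotic variance than (4.1) with $f(x,y)=\phi(y)$. The relative efficiency $\sigma^2(g)/\sigma^2(f_s)$ has infimum zero over bounded $f$ with non-constant $f_s$.*

**Proof.** Part (a) is contained in Theorems 1 and 2. For (b) we show that $\phi(x)+\phi(y)\in S_4$ forces $\phi$ to be constant. This proves the first assertion and shows that $S_*\neq S$. The second then follows by approximating a non-zero element of $S_*^\perp$ by bounded functions.

Suppose that $\phi(x)+\phi(y)=t_D$ with $D\in\mathcal D_4$. Let

$$B=H\phi-\phi H=-2a\nabla\phi\cdot\nabla-\operatorname{div}(a\nabla\phi).$$

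With $z=\lambda_j-\lambda_k$ and $\phi_{jk}=\int\phi e_je_k$, relation (2.3) gives

$$D_{jk}=z\coth(z/2)\,\phi_{jk},\qquad B_{jk}=z\phi_{jk}.$$

Thus $(D-B)_{jk}=2z(e^z-1)^{-1}\phi_{jk}$ decreases exponentially in $\lambda_j$, and $(D-B)e_k$ is smooth for each $k$. The 4-jets of finitely many $e_k$ span at every point, so $D-B$ has smooth coefficients. So has its adjoint $D+B$, and hence so have $D$ and $B$. From $|z|\le z\coth(z/2)\le2+|z|$ we get

$$\|Be_k\|_2\le\|De_k\|_2\le2\|\phi\|_\infty+\|Be_k\|_2.\tag{4.2}$$

A smooth differential operator $R$ with $\|Re_k\|_2\le C(1+\lambda_k)^{p/2}$ has order at most $p$. Indeed, Weyl's law gives $\operatorname{tr}(Re^{-sH}R^*)=O(s^{-p-d/2})$ as $s\to0$. If $R$ has order $r$, calculate the same trace in the Fourier basis. For large frequencies $\xi$ in some open cone, Jensen's inequality bounds the term with frequency $\xi$ below by $c|\xi|^{2r}e^{-Cs|\xi|^2}$. So the trace is at least $cs^{-r-d/2}$, and $r\le p$.

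By the second inequality in (4.2), $D$ has order at most one, and by symmetry order zero. By the first, $B$ then has order zero. Hence $\nabla\phi=0$. □

**Remark.** Theorem 3 remains true if regularity is required only along sequences that are differentiable in quadratic mean. The sequences of Lemma 3 are of this kind, and (4.1) is regular in our stronger sense. The exact bound given by $S_4$ does use the wider class: we do not claim that differentiable sequences alone span $S_4$. Nor do our lower bounds for $d\ge2$ cover models with prior bounds on derivatives of the coefficients.

## 5. Proofs of the lemmas

For a local sequence let $h_n(x)$ be the Hellinger distance between $Q'(x,\cdot)$ and $Q(x,\cdot)$. For uniformly bounded $F\ge0$, the triangle inequality gives

$$\pi h_n^2+\pi'h_n^2=O(\epsilon^2),\qquad q'F\le2qF+O(\epsilon^2),\qquad qF\le2q'F+O(\epsilon^2).\tag{5.1}$$

**Proof of Lemma 1.** (a) Let $g$ first be bounded. Then $k=Ag$ is bounded and $E_ng=E_nk+O(1/n)$. By (5.1), $\beta_n=n^{1/2}Q'k$ is bounded in $L_2(\pi)$ and in $L_2(\pi')$. Hence $\pi\beta_n=\pi'\beta_n+o(1)\to\sigma(t,g)$.

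By the spectral gap of $Q$, the averages of $\beta_n(X_i)$ and of $\{Q'k^2-(Q'k)^2\}(X_i)$ converge to $\sigma(t,g)$ and $\sigma^2(g)$ in $P_n$-probability. By contiguity they do so under $P_n'$. Now apply the martingale central limit theorem to $k-Q'k$.

For general $g$, approximate in $L_2$ by bounded functions. The error is small in $P_n$-probability uniformly in $n$, hence asymptotically small under $P_n'$.

(b) The largest eigenvalue of $T$ is simple. First-order perturbation theory gives, for the largest eigenvalue of $e^{-H_n}$ and its eigenfunction,

$$\mu_n=1+\epsilon qt_n+O(\epsilon^2),\qquad\rho_n^{1/2}=\rho^{1/2}(1+\epsilon G_{t_n})+O(\epsilon^2)\ \text{ in }L_2.\tag{5.2}$$

We have $q_n(x,y)=\mu_n^{-1}\{\rho_n(x)\rho_n(y)\}^{1/2}e^{-H_n}(x,y)$. So $q_n/q$ is a product of two factors of the form $1+\epsilon v_n$ with $v_n^2$ uniformly integrable. Expand the square root where both factors are within a fixed small distance of 1. The remaining set has probability $o(\epsilon^2)$ under $q$ and $q_n$. In $L_2(q)$ we obtain

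$$(q_n/q)^{1/2}=1+\tfrac12\epsilon s_{t_n}+o(\epsilon),\qquad(dQ_n/dQ)^{1/2}=1+\tfrac12\epsilon At_n+o(\epsilon),$$

the second after division by the marginal. The first gives (2.2). The second gives the likelihood expansion by the usual Taylor argument (Höpfner *et al.* 1990), with uniform integrability supplying the Lindeberg condition. Contiguity follows. □

**Proof of Lemma 2.** Mollifying the coefficients averages translates of $D$. This preserves symmetry and gives density.

Write $\mathcal ID=Y+Y^*$ with $Y=\int_{1/2}^1e^{-(1-s)H}De^{-sH}ds$, and let $R=(1+H)^{-1}$. Integration by parts in $s$ gives

$$Y=\Big[e^{-(1-s)H}RDe^{-sH}\Big]_{1/2}^1+\int_{1/2}^1e^{-(1-s)H}RD(1+H)e^{-sH}\,ds.$$

For $s\ge1/2$, the operators $e^{-sH}$ and $(1+H)e^{-sH}$ are Hilbert–Schmidt from $L_2$ to $\mathcal H^{d+7}\subset C^6$. The operator $D$ maps $C^6$ to $\mathcal H^{-2}$, and $R$ maps $\mathcal H^{-2}$ to $L_2$. So $\mathcal I$ is bounded. Each factor other than $D$ is locally Lipschitz in $(a,V)\in C^l$ for large $l$, uniformly in $s$. This follows from the resolvent identity, elliptic regularity and the Cauchy integral for the semigroup.

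Conversely, (2.3) gives $\|De_k\|_{\mathcal H^{-2}}\le C_k\|\mathcal ID\|_{HS}$. The 4-jets of finitely many $e_k$ span at every point. So each $c_\alpha$ is a combination of finitely many $De_k$ with fixed smooth coefficients, and $\mathcal I$ is bounded below. □

**Proof of Lemma 3.** Duhamel's formula gives $e^{-H+\epsilon K}=T+\epsilon\mathcal IK+O(\epsilon^2)$ in Hilbert–Schmidt norm. It therefore suffices, for each fixed large $n$, to approximate $e^{-H+\epsilon K}$ in this norm to within $\epsilon^2$ by some $e^{-H_n}$.

The normalized ground state $\psi$ of $H-\epsilon K$ is smooth and uniformly close to $\rho^{1/2}$, hence positive. Let $\mu$ be its eigenvalue. On $L_2(\psi^2dx)$, the operator $\psi^{-1}(H-\epsilon K-\mu)\psi$ has the form

$$\mathcal F(u)=\mathcal F_0(u)+\frac12\iint J(x,y)\{u(x)-u(y)\}^2dx\,dy,\qquad\mathcal F_0(u)=\int\psi^2\,\nabla u\cdot a\nabla u,$$

where $J(x,y)=\epsilon K(x,y)\psi(x)\psi(y)$. For smooth $c\ge0$, the form $\mathcal F_0+\int c|\nabla u|^2$ belongs to the diffusion $(\psi^2,a+c\psi^{-2}I)$. Let $\mathcal G$ be the closure of these forms under $\Gamma$-convergence in $L_2$, the value $+\infty$ being allowed.

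All our forms dominate $\mathcal F_0$, whose resolvent is compact. For them, $\Gamma$-convergence is Mosco convergence, which is equivalent to strong convergence of resolvents (Mosco 1994, Theorem 2.4.1). By domination the resolvents then converge in norm, and so do the semigroups at time 1. Their traces are bounded by the min–max principle, so they converge in Hilbert–Schmidt norm. It remains to show that $\mathcal F\in\mathcal G$.

Mollification shows that $\mathcal G$ contains the forms with bounded measurable $c$. By monotone convergence we may also take $c=\infty$ on an open set.

Given finitely many disjoint closed balls $B_i$ and weights $w_{ik}\ge0$, put

$$\mathcal F_B(u)=\mathcal F_0(u)+\sum_{i<k}w_{ik}\{u(B_i)-u(B_k)\}^2$$

if $u$ is constant on each ball, and $\mathcal F_B(u)=\infty$ otherwise. We show that $\mathcal F_B\in\mathcal G$.

Since $d\ge3$, we can join all pairs of balls by pairwise disjoint polygonal arcs which otherwise avoid the balls. From the interior of a segment of each arc remove an open piece, of length $\ell_{ik}$. The balls and the rest of the arcs form disjoint compact connected sets $Y_i\supset B_i$. Take $c=\infty$ on the $r$-neighbourhoods of the $Y_i$. On the rest of the cylinder of radius $r$ about a removed piece, let $c$ be $w_{ik}\ell_{ik}$ divided by the area of the cross-section. Elsewhere let $c=0$. The resulting form $\mathcal F_r$ dominates $\mathcal F_B$, by the Schwarz inequality along the cylinders.

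For the opposite bound it suffices to consider smooth $u$ that are constant near each ball. Given $\eta>0$, choose a Lipschitz function $v$ equal to $u(B_i)$ near $Y_i$. Near each removed piece, let $v$ depend only on the axial coordinate, with slope at most $(1+\eta)|u(B_i)-u(B_k)|/\ell_{ik}$. Polygonal arcs have capacity zero for $d\ge3$. So there are cut-offs $\chi_r\to0$ in $\mathcal H^1$ that equal 1 on their $r$-neighbourhood. Then $u_r=u+\chi_r(v-u)\to u$ and $\limsup\mathcal F_r(u_r)\le(1+\eta)^2\mathcal F_B(u)$. Hence $\mathcal F_r\to\mathcal F_B$.

Finally, divide $\mathbb T$ into cubes $C_i$ of side $\delta$. Take concentric balls of radius $R=\delta^\alpha$ with $1<\alpha<d/(d-2)$, and $w_{ik}=\iint_{C_i\times C_k}J$. Let $\bar u$ equal $u(B_i)$ on $C_i$. The sum in $\mathcal F_B(u)$ is the jump part of $\mathcal F$ at $\bar u$. The Sobolev–Poincaré inequality gives

$$\|u-\bar u\|_2^2\le C(\delta^2+\delta^dR^{2-d})\|\nabla u\|_2^2=o(1)\|\nabla u\|_2^2.$$

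This proves the lower bound in $\mathcal F_B\to\mathcal F$ as $\delta\to0$. For the upper bound, make a smooth $u$ constant on the balls by changing it, with bounded gradient, in the doubled balls. Their total volume tends to zero. □

**Proof of Lemma 4.** We use a two-scale expansion (Bensoussan *et al.* 1978). Choose non-zero $\ell_i\in\mathbb Z^d$ of different lengths with $\ell_i\cdot\tau_i=0$. For small $\theta>0$ and smooth $\beta_i>0$ put

$$b(x,z)=\theta\sum_i\beta_i(x)\cos(2\pi\ell_i\cdot z)\,\tau_i\tau_i^\top,\qquad z\in\mathbb T.$$

As a function of $z$, the field $b$ has mean zero and divergence zero. For integer $1/\delta$, let $H^\delta$ be $H$ with $a$ replaced by $a(x)+b(x,x/\delta)$. On functions $F(x,x/\delta)$ it acts as $\delta^{-2}M_0+\delta^{-1}M_1+H+B$, where

$$M_0=-\operatorname{div}_z(a+b)\nabla_z,\quad M_1=-\operatorname{div}_z(a+b)\nabla_x-\operatorname{div}_x(a+b)\nabla_z,\quad B=-\operatorname{div}_xb\nabla_x.$$

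The operator $M_1$ annihilates functions of $x$ alone, and its values have $z$-mean zero. For $u=u(x)$ we can therefore define $F_2=-M_0^{-1}Bu$ and $F_3=-M_0^{-1}M_1F_2$, both with $z$-mean zero. Then

$$H^\delta(u+\delta^2F_2+\delta^3F_3)=Hu+\delta^2\{(H+B)F_2+M_1F_3\}+\delta^3(H+B)F_3.\tag{5.3}$$

The braces have $z$-mean $-D_\theta u$, where $D_\theta u=\int BM_0^{-1}Bu\,dz$. This is a symmetric operator of order four. The principal symbol of $\theta^{-2}D_\theta$ is a smooth function of $(x,\beta(x),\theta)$, equal at $\theta=0$ to

$$\sum_i\frac{\beta_i^2\,(\tau_i\cdot\xi)^4}{8\pi^2\,\ell_i\cdot a\ell_i}.$$

By the implicit function theorem, for $\theta\le\theta_0$ we can choose $\beta$, smooth in $(x,\theta)$, so that this symbol is that of $D$. By symmetry, $D-\theta^{-2}D_\theta$ then has order at most two. Put

$$1/\delta=\lceil\theta n^{1/4}\rceil,\qquad H_n=H^\delta-\epsilon(D-\theta^{-2}D_\theta).$$

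Let $\tilde e_k=e_k+\delta^2F_2+\delta^3F_3$, formed with $u=e_k$. By (5.3), $(H_n-\lambda_k)\tilde e_k=-\epsilon y_{nk}$, where $y_{nk}\to De_k$ weakly. Both $\|y_{nk}\|_2$ and $\epsilon^{-1}\|\tilde e_k-e_k\|_2$ are bounded by a polynomial in $\lambda_k$. For $\Delta_s=e^{-sH_n}-e^{-sH}$ and $0<s\le1$,

$$\Delta_se_k=\epsilon\int_0^se^{-(s-v)\lambda_k}e^{-vH_n}y_{nk}\,dv+(e^{-s\lambda_k}-e^{-sH_n})(\tilde e_k-e_k).\tag{5.4}$$

So $\Delta_s$ has norm at most $C\epsilon\Lambda^C$ on the span of the $e_k$ with $\lambda_k\le\Lambda$. On the orthogonal complement its norm is at most $C_s\Lambda^{-1/2}$, by uniform ellipticity. Hence $\|\Delta_s\|=O(\epsilon^c)$, with $c>0$ independent of $s$.

Fix an integer $m$ with $c(m-1)>1$, and put $s=1/m$, $\Delta=\Delta_s$ and $T_s=e^{-sH}$. Let $Z_nu=\theta^{-2}F_2(x,x/\delta)$. The operators $e^{-vH_n}$ converge in norm to compact operators, and $Z_ne_k\to0$ weakly. Thus (5.4) and dominated convergence give, in Hilbert–Schmidt norm,

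$$\epsilon^{-1}\Delta T_s=\Big(\int_0^se^{-vH}De^{-(s-v)H}dv+Z_n\Big)T_s+o(1),\qquad T_sZ_nT_s=o(1).$$

Now expand $e^{-H_n}=(T_s+\Delta)^m$. The term $\Delta^m$ is $o(\epsilon)$, since $\|\Delta\|_{HS}$ is bounded by the min–max principle. Any other term with two or more factors $\Delta$ contains $\Delta T_s$ or $T_s\Delta$ and a further $\Delta$, so it is also $o(\epsilon)$. Summing the linear terms, we obtain

$$\epsilon^{-1}(e^{-H_n}-T)=\mathcal ID+Z_nT+(Z_nT)^*+o(1).$$

Call a function *oscillating* if it has the form $R_1(x,y,x/\delta)+R_2(x,y,y/\delta)$, with smooth $R_i$ of mean zero in the last argument. We have shown that $r_n=t_n-t_D$ is oscillating up to $o(1)$ in $L_2$. The same holds for $Ar_n$, because $G_{r_n}=Qr_n+o(1)$.

Choose $\theta_1,\theta_2,\ldots\in[\theta_0/2,\theta_0]$ with pairwise irrational ratios. The oscillating parts are bounded uniformly in $j$. By the Riemann–Lebesgue lemma they tend weakly to zero and are asymptotically orthogonal for different $j$.

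Finally, $a_n-a=O(\theta_0)+o(1)$ uniformly. The ground states are uniformly Hölder continuous by the De Giorgi–Nash theorem (Gilbarg and Trudinger 1983, Theorem 8.24), so $\rho_n\to\rho$ uniformly. For small $\theta_0$ the sequences therefore eventually lie in any given bounded model containing $\vartheta$. □

**Proof of Lemma 5.** By (5.1), $y_k=(Q'-e^{-\lambda_k})u_k=(Q'-Q)u_k$ is $O(\epsilon)$ in $L_2(\pi')$. The spectral calculus gives

$$u_k'-u_k=\varphi_k(-L')y_k,\qquad\varphi_k(\mu)=\frac{\lambda_k-\mu}{(1+\mu)(e^{-\mu}-e^{-\lambda_k})}.$$

The function $\varphi_k$ is bounded and continuous on $[0,\infty)$, which proves the first assertion.

Since $y_j\to0$, the spectral measure of $u_j$ for $-L'$ concentrates at $\lambda_j$. Also $(1+\lambda_j)\varphi_k(\lambda_j)=m_{jk}^{-1}$. Hence

$$\pi'\{(1+\lambda_j)u_j(u_k'-u_k)\}=m_{jk}^{-1}\pi'(u_jy_k)+o(\epsilon).$$

Now $\pi'(u_jy_k)=q'F$ with $F(x,y)=u_j(x)\{u_k(y)-Qu_k(x)\}$. Here $qF=0$ and $AF=F$. By (2.2), $\epsilon^{-1}q'F\to q(At\cdot u_j\otimes u_k)$. This is the second assertion for $\phi=u_j$. The general case follows by approximation in $C^2$. □

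**Proof of Lemma 6.** In a bounded model the $u_k'$ solve uniformly elliptic equations with bounded right sides. By the De Giorgi–Nash theorem they are uniformly Hölder continuous. Hence $U'\to U$ uniformly, and $\{w>\delta\}$ is eventually empty.

Now let $d\le2$. From $1\le\mu/\Lambda+e^{\Lambda-\mu}$ we get, for Lipschitz $v$ and $\Lambda>0$,

$$\pi'v^2\le\Lambda^{-1}\mathcal E'(v)+e^\Lambda q'(v\otimes v).\tag{5.5}$$

*Step 1: main components.* Let $\bar U$ be a finite vector of elements of $\mathcal V$. Let $\Omega$ be open, and let $O\subset\bar U^{-1}(\Omega)$ be open, connected and non-empty. We claim that if $K=K_n$ is a union of components of $(\bar U')^{-1}(\Omega)$, then $\pi(K\cap O)$ has no limit points other than $0$ and $\pi(O)$.

Put $F=\min\{1,\operatorname{dist}(\cdot,\Omega^c)\}$ and $v_n=F(\bar U')1_K$. These functions are Lipschitz, with $\mathcal E'(v_n)=O(1)$. Pass to a subsequence with $v_n\to v$ weakly in $L_2(\pi)$. For $u\in\mathcal V$ we have

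$$\pi'\Gamma'(v_n,u')=-\pi'(v_nL'u')\to-\pi(vLu),\qquad\mathcal E'(u')\to\mathcal E(u).$$

So $|\pi(vLu)|\le C\mathcal E(u)^{1/2}$, and $v\in\mathcal H^1$.

Let $u$ be a partial sum of the eigenfunction expansion of $v$, and apply (5.5) to $v_n-u'$. Since $q'\to q$ in $L_1$ and $Q$ is compact,

$$\limsup\pi(v_n-u)^2\le C/\Lambda+e^\Lambda\pi(v-u)^2,$$

with $C$ independent of $u$. Letting $u\to v$ and then $\Lambda\to\infty$ shows that $v_n\to v$ strongly. Hence $1_K\to v/F(\bar U)$ in measure on $O$. The limit is an indicator in $\mathcal H^1_{\rm loc}(O)$, so it is constant. This proves the claim.

It follows that one component, the *main component*, contains all of $O$ up to measure $o(1)$. Otherwise, along a subsequence, all components would be small in $O$, and some union of them would cover about half of $O$.

*Step 2: barriers.* Call $g\in\mathcal V$ a *barrier* if $Lg>0$ on $\{g=0\}$. Let $K$ be a union of components of $\{g'>0\}$ with $\pi(K)\to0$, and put $v=g'1_K$. We claim that $\pi'v^2=O(\epsilon^2)$.

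Choose $c>0$ such that $Lg\ge c$ on $\{|g|\le2c\}$. Since $L'g'=Lg+g'-g$, there is a $\Lambda$ with $L'g'\ge-\Lambda g'$ on $\{g'>0,\ |g'-g|\le c\}$. Hence

$$\mathcal E'(v)=-\pi'(vL'g')\le\Lambda\pi'v^2+O(\epsilon^2).$$

By (5.1) and boundedness of $q$, we have $q'(v\otimes v)\le C\pi(K)\,\pi'v^2+O(\epsilon^2)$. The claim follows from (5.5) with $2\Lambda$ in place of $\Lambda$.

Choose $r<1/10$ such that $|U(x)-U(y)|\le\delta/4$ for $|x-y|\le4r$. Cover $\mathbb T$ by finitely many balls $B(x_j,r)$. There are barriers $g_j$ with $g_j\le-1$ on $B(x_j,2r)$ and $g_j\ge1$ outside $B(x_j,4r)$, such that $\{g_j>0\}$ is connected and $\{g_j=0\}$ is a null set. To obtain them, take a smooth radial function $h$ that changes sign only at radius $3r$, with positive slope there. Then approximate a multiple of $e^{Ch}-1$, for large $C$, in $C^2$. Let $\bar U$ consist of $U$ and the $g_j$.

*Step 3: a graph to which no edge can be added.* For $d=2$, triangulate $\mathbb T$ by an $m\times m$ grid with parallel diagonals. This gives a simple graph with $m^2$ vertices and $3m^2$ edges. By Euler's formula, no simple graph on the torus with $m^2$ vertices has more edges. For $d=1$, divide the circle into $m$ equal edges.

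For each vertex or edge $\alpha$ choose a connected open set $O_\alpha\subset\mathbb T$ and an open set $\Omega_\alpha\supset\bar U(O_\alpha)$. Use small neighbourhoods for the vertices, and thinner neighbourhoods of the slightly shortened edges. Since $\bar U$ is an embedding, we can arrange the following.

* Different $\Omega_\alpha$ are disjoint, except for an edge and one of its end-points.
* For an edge and one of its end-points, the sets $O_\alpha$ overlap.
* The diameters of the $\Omega_\alpha$ tend to zero as $m\to\infty$.

Fix a large $m$. Let $K_\alpha$ be the main components given by Step 1. For large $n$, each $K_e$ meets $K_v$ for both end-points $v$ of the edge $e$. Choose a compact connected polygonal set $Y_v\subset K_v$ meeting $K_e$ for every edge $e$ at $v$. In each $K_e$ choose a polygonal arc $Y_e$ joining the two sets $Y_v$ and meeting them only at its ends. Let $Y$ be the union of all $Y_\alpha$. For large $m$ we have $w<\delta$ on $Y$. If $d=1$, then $Y$ contains a cycle, so $Y=\mathbb T$ and we are done.

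Let $d=2$, and consider a face, that is, a component of $\mathbb T\setminus Y$. Any two of its boundary points can be joined by an arc through the face. If they lie on $Y_\alpha$ and $Y_\beta$, then $\alpha$ and $\beta$ are within graph distance 1. Otherwise, adding the arc and contracting would give a simple graph on the torus with $m^2$ vertices and $3m^2+1$ edges.

So on the whole boundary of the face, $\bar U'$ is close to $\bar U(v)$ for a single vertex $v$. Assign the face to an index $j$ with $v\in B(x_j,r)$, and let $\Phi_j$ be the union of the faces assigned to $j$. For large $m$,

$$g_j'<0\quad\text{and}\quad|U'-U(x_j)|<\delta/2\quad\text{on }\partial\Phi_j.\tag{5.6}$$

*Step 4: the energy in the faces.* By (5.6), $K=\Phi_j\cap\{g_j'>0\}$ is a union of components of $\{g_j'>0\}$. Take a vertex $v$ outside $B(x_j,4r)$. Then $K_v$ is a connected subset of $\{g_j'>0\}$ which meets $Y$, so it is disjoint from $K$. It contains all but $o(1)$ of $O_v\subset\{g_j>0\}$. Step 1 with $O=\{g_j>0\}$ now gives $\pi(K\cap O)\to0$. Since $g_j'\to g_j$ in measure, $\pi(K)\to0$.

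By Step 2, $\pi'(\Phi_j\cap\{g_j'\ge1/2\})=O(\epsilon^2)$. Wherever $|U'-U(x_j)|>\delta/2$, we have $|U'-U|>\delta/4$, or $|g_j'-g_j|>1/2$, or $g_j'\ge1/2$. Hence

$$\pi'(\Phi_j\cap\{|U'-U(x_j)|>\delta/2\})=O(\epsilon^2).\tag{5.7}$$

The function $F(y)=(|y-U(x_j)|^2-\delta^2/4)_+^3$ is convex and $C^2$. Its Hessian is at least $cI$ where $|y-U(x_j)|\ge\delta$. By (5.6), $F(U')1_{\Phi_j}$ is $C^2$, so its image under $L'$ has $\pi'$-mean zero. The chain rule gives

$$c\,\pi'(\gamma1_{\Phi_j}1_{w>\delta})\le-\pi'\{1_{\Phi_j}\nabla F(U')\cdot L'U'\},$$

and the right side is $O(\epsilon^2)$ by (5.7). Now sum over $j$. □

**Proof of Lemma 7.** Let $P$ be the nearest-point projection onto $U(\mathbb T)$ followed by $U^{-1}$. It is smooth on a tubular neighbourhood. Where $U'$ lies in this neighbourhood, put

$$\xi=P(U'),\quad W=U'-U(\xi),\quad\omega=\sum_k\Gamma'(W_k,W_k),\quad\tilde a^{ik}=\Gamma'(\xi^i,\xi^k).$$

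Let $Z=U'-U$ and $\zeta=|Z|$. Then $|W|=w\le\zeta$, the distance from $\xi(x)$ to $x$ is $O(\zeta)$, and $\gamma$ is comparable to $\operatorname{tr}\tilde a+\omega$.

We sum over repeated coordinate indices. Fields, derivatives of $U$ and coefficients of $L$ are evaluated at $\xi$ unless the argument $x$ is shown. Write $\langle X,Y\rangle=X\cdot a'Y$ and $\operatorname{div}'X=\operatorname{div}(\rho'a'X)/\rho'$.

Let $\chi$ be a smooth cut-off supported in the tubular neighbourhood and equal to 1 near $U(\mathbb T)$. Put

$$[F]=\pi'\{\chi(U')F\},\qquad\eta=\epsilon+[\omega].$$

By Lemma 5, $[\zeta^2]$ and $\pi'\{\chi(U')\ne1\}$ are $O(\epsilon^2)$. Lemma 6 gives

$$[\operatorname{div}'X]=O(\epsilon^2)\ \text{ whenever }\langle X,X\rangle\le C\gamma,\qquad[w\omega]=o(\eta).\tag{5.8}$$

*Step 1: normal fields.* Let $\nu$ be 1-flat, that is, normal to $U(\mathbb T)$. We have $\nabla U'=\partial_kU\,\nabla\xi^k+\nabla W$, so $\nu\cdot\nabla W=\nu\cdot\nabla U'$. Also $\partial_i\nu\cdot\partial_kU=-\nu\cdot\partial_{ik}U$ and $\nu\cdot L'U'=a^{ik}\nu\cdot\partial_{ik}U+O(\zeta)$. Hence

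$$\operatorname{div}'(\nu\cdot\nabla W)=(\nu\cdot\partial_{ik}U)(a-\tilde a)^{ik}+O\{\zeta+(\gamma\omega)^{1/2}\}.\tag{5.9}$$

Choose $\nu$ with $\nu\cdot\partial_{ik}U=\delta_{ik}$, multiply (5.9) by $w^2$, and integrate by parts using (5.8). This gives

$$[w^2\gamma]\le C[w\omega+w^2(\gamma\omega)^{1/2}]+O(\epsilon^2).$$

Absorbing the square root term, we obtain

$$[w^2\gamma]=o(\eta),\qquad[w(\gamma\omega)^{1/2}]=o(\eta).\tag{5.10}$$

Define the symmetric non-negative form $M(\mu,\nu)=[\langle\mu\cdot\nabla W,\nu\cdot\nabla W\rangle]$. Multiply (5.9) by $\mu\cdot W$ and integrate by parts. For normal $\nu$ and any smooth $\mu$ we get

$$M(\mu,\nu)=[(\mu\cdot W)(\nu\cdot\partial_{ik}U)(\tilde a-a)^{ik}]+o(\eta).\tag{5.11}$$

In particular, $M=o(\eta)$ if either argument is 2-flat.

*Step 2: an identity for $\Psi$.* Let $\nu$ be 3-flat. Then $\partial_i\nu$ is 2-flat and $\partial_{ik}\nu$ is normal. Since $\partial_i\nu\cdot\partial_kU=0$,

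$$\operatorname{div}'\big(\nu\cdot\nabla U'-W\cdot\nabla\{\nu(\xi)\}\big)=\nu\cdot L'U'-W\cdot L'\{\nu(\xi)\}.\tag{5.12}$$

The function $y\mapsto\nu(\xi)\cdot\{U(y)-U(\xi)\}$ is $O(|y-\xi|^4)$. So $\nu(\xi)\cdot LU(x)=O(\zeta^2)$, and

$$\nu\cdot L'U'=\nu(x)\cdot Z+O(\zeta^2).$$

Apply the chain rule to $\xi=P(U')$ and to $x=P(U(x))$, and compare the results. With the smooth functions $C^l_{ik}=\nabla^2P^l(U)(\partial_iU,\partial_kU)$ we find

$$L'\{\nu(\xi)\}=(L\nu)(\xi)+(\partial_{ik}\nu+C^l_{ik}\partial_l\nu)(\tilde a-a)^{ik}+O\{\zeta+w\gamma+(\gamma\omega)^{1/2}\}.$$

Since $L\nu$ is normal, $W\cdot(L\nu)(\xi)=(L\nu)(x)\cdot Z+O(\zeta^2)$.

Choose normal fields $\nu^{ik}$ with $\nu^{ik}\cdot\partial_{lm}U=\frac12(\delta_{il}\delta_{km}+\delta_{im}\delta_{kl})$. Integrate (5.12) and use (5.8), (5.10) and (5.11). The terms containing the 2-flat fields $\partial_l\nu$ are $o(\eta)$, and we obtain

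$$\Psi(\nu)=M(\partial_{ik}\nu,\nu^{ik})+o(\eta).\tag{5.13}$$

*Step 3: the size of $\eta$.* For $v\in\mathbb R^d$ put $\nu_v=v_iv_k\nu^{ik}$. Choose a 3-flat $\nu$ with $\nu\cdot\partial_{iklm}U=v_iv_kv_lv_m$. Differentiating the flatness relations gives $\partial_{ik}\nu\cdot\partial_{lm}U=v_iv_kv_lv_m$. So $\partial_{ik}\nu-v_iv_k\nu_v$ is 2-flat. Since $\Psi(\nu)=O(\epsilon)$ by Lemma 5, (5.13) gives

$$M(\nu_v,\nu_v)=O(\epsilon)+o(\eta).$$

Differentiating $\partial_iU\cdot W=0$ shows that $M(\partial_iU,\partial_iU)\le C[w^2\gamma]=o(\eta)$. Each unit vector of $\mathbb R^N$ is a combination, with smooth coefficients, of the $\partial_iU$, finitely many $\nu_v$ and a 2-flat field. Hence $[\omega]=O(\epsilon)+o(\eta)$, which means that $\eta=O(\epsilon)$.

If $\nu$ is 4-flat, then $\partial_{ik}\nu$ is 2-flat, and (5.13) gives $\Psi(\nu)=o(\epsilon)$.

*Step 4: dimension one.* By (5.13) it suffices to show that $[\omega]=O(\epsilon^2)$. In this step all functions are evaluated at $x$. Put $j=\rho a\,\partial U$ and $j'=\rho'a'\partial U'$. Then $\partial j'=\rho'L'U'$ and $\partial(U'\wedge j')=U'\wedge\rho'L'U'$. These differ from their unprimed versions by $O(\epsilon)$ in $L_1$. So there are constants $c_n$ and $\bar c_n$ such that, uniformly,

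$$j'=j+c_n+O(\epsilon),\qquad Z\wedge j+U'\wedge c_n=\bar c_n+O(\epsilon).$$

Thus $\|U\wedge c_n-\bar c_n\|_{L_2(\pi)}=O(\epsilon+\epsilon|c_n|)$. As $1,u_1,\dots,u_N$ are orthonormal, $c_n$ and $\bar c_n$ are $O(\epsilon)$. Hence $j'-j$ and $Z\wedge j$ are uniformly $O(\epsilon)$.

The vector $j$ does not vanish. With $z=j\cdot Z$ we therefore have $\zeta\le C(|z|+\epsilon)$ and

$$\rho'\gamma=j'\cdot\partial U'\le2j\cdot\partial U'\le2\,\partial z+C.$$

Since $\int z^2\partial z\,dx=0$, it follows that $\pi'(\zeta^2\gamma)=O(\epsilon^2)$.

Finally, $\partial U'$ is parallel to $j'$, and the derivative of $y\mapsto y-U(P(y))$ at $U(x)$ annihilates $j(x)$. So $\omega\le C(\epsilon^2+\zeta^2)\gamma$, and $[\omega]=O(\epsilon^2)$. □

**Proof of Lemma 8.** We use a spectral plug-in estimator, in the spirit of Gobet *et al.* (2004). Let $\Pi$ be the Fourier projection on $\mathbb T\times\mathbb T$ onto frequencies of length at most $m^\beta$. Call an estimator of a smooth function *good* if its error in each $C^j$ is $O_P(m^{-1/2+C_j\beta})$, with $C_j$ independent of $\beta$.

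Apply $\Pi$ to the symmetrized empirical law of the pairs. Each Fourier coefficient has variance $O(1/m)$, and $q$ is smooth, so this is a good estimator of $q$. It yields good estimators $\hat\rho$ of $\rho$, $\tilde T$ of $T$ and $\tilde T^2$ of $T^2$.

The function $F(s)=s^2\log|s|$ is Lipschitz on bounded intervals. It is therefore Lipschitz in Hilbert–Schmidt norm on bounded sets of self-adjoint operators. Hence $\Pi F(\tilde T)$ is a good estimator of the smooth kernel

$$F(T)(x,y)=-(HT^2)(x,y)=\sum_{|\alpha|\le2}c_\alpha(x)\,\partial_x^\alpha T^2(x,y),$$

whose leading coefficients give $a$.

For each $x$ the functions $\partial_x^\alpha T^2(x,\cdot)$ are linearly independent, as one sees by integrating against the $e_k$. By compactness their Gram matrix is uniformly invertible. Least squares in $y$, applied to the estimated kernels, therefore gives a good estimator $\hat a$.

On the event that a required positivity or invertibility fails, let $\hat\vartheta$ be a fixed diffusion. This event has probability tending to zero. Choosing $\beta$ small completes the proof. □
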